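# Convergence of Mirror Descent for Blind Deconvolution via One Descent Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravi, Mehta and Singh state that their blind deconvolution algorithm, PRIDA, converges and almost surely avoids strict saddle points. Proofs of such statements usually construct a center-stable manifold or a Lipschitz substitute for it. We give a short proof that needs neither. It applies one descent inequality twice, first to the iterates and then to the difference of two trajectories. The proof covers the step size $1/L$ of the original analysis, varying step sizes, and saddles on the boundary of the simplex. The printed statement is false without some qualifications, which we identify by counterexamples within the deconvolution model.

## 1 Introduction

Blind deconvolution seeks a sharp image $f$ and a blur kernel $k$ from a single blurred image. The usual objective $\mathcal L$ is nonconvex, so a first order method might stop at a saddle point. Ravi, Mehta and Singh [1] proposed PRIDA, which combines gradient steps in $f$ with multiplicative steps in $k$. Their main theorem assumes $\|\nabla^2\mathcal L\|\le L$ and step sizes

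$$
\eta_f^t,\ \eta_{k_i}^t\le\min\left(\frac{\alpha\|k\|_\infty}{k_i^t\|g_k\|_\infty},\frac1L\right),\qquad 0<\alpha<1, \tag{1}
$$

where $g_k$ is the kernel gradient. It concludes that PRIDA almost surely converges to a local minimizer, a phrase the statement glosses as avoiding strict saddles.

The proof in [1] sets every step to $1/L$. It then uses a three-point lemma for the Kullback–Leibler divergence, Pinsker's inequality, and the results of Lee et al. [2], which rest on the center-stable manifold theorem.

**Contribution.** We prove that PRIDA converges to a stationary point that is almost surely not a strict saddle. Descent, stationarity and saddle avoidance follow from Taylor's formula, Fubini's theorem and the inverse function theorem. We also fill a gap: [1] infers convergence from the fact that the distance between consecutive iterates tends to zero, which is not enough. For this point alone we quote the classical Łojasiewicz inequality.

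**Necessary corrections.** Read literally, the theorem of [1] is false, so we do not prove that literal statement. The Appendix shows four ways in which it fails on an open set of starting points.

1. Summable steps can stop short of a stationary point.
2. Steps tailored to the iterate can steer it into a strict saddle.
3. The limit can be a degenerate saddle, so "local minimizer" must be read through the gloss above.
4. Unequal steps for different kernel coordinates can give a nonstationary limit.

We therefore use a nonsummable schedule, fixed in advance, with one step size for the whole kernel. We also require the image and kernel steps to have bounded ratio, and we do not know whether this is necessary. The case analyzed in [1] meets all these conditions.

### 1.1 Prior Work

Lee et al. [2] prove avoidance of interior saddles for mirror descent with a constant step. Panageas, Piliouras and Wang treat boundary saddles for a related multiplicative update [3], again by the center-stable manifold theorem, and they study vanishing steps in [4]. The closest recent results are those of Muşat and Boumal [5] and Qiu et al. [6]. Both confine trapped trajectories to Lipschitz graphs, built by a graph transform in [5] and by the Lyapunov–Perron method in [6]. The proof in [5] uses a growing potential that measures distance to such a graph. Our potential compares two trajectories directly, so no graph has to be built.

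The ideas we use have a long history. Invariant cones belong to stable manifold theory [7], and indefinite Lyapunov functions of pairs of orbits appear in Lewowicz [8]. Jin et al. [9] compare two trajectories to analyze escape from saddles. The passage from local to global avoidance follows [2, 10], with singular Jacobians allowed on a null set as in [5, 11]. Dual coordinates go back to Nemirovski and Yudin [12].

Our last step is the finite length argument of Absil, Mahony and Andrews [13], combined with the square root coordinates on the simplex used by Akin [14]. A general theory of iterate convergence for Bregman methods is given in [15]. What we add is a way to combine these ideas so that one computation handles both blocks, all faces of the simplex, and varying steps.

## 2 The Blind Deconvolution Problem

Let $\Delta\subset\mathbb R^s$ be the probability simplex. Given $b\in\mathbb R^n$ and $\lambda\ge0$, the objective is

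$$
\mathcal L(p)=\|f*k-b\|^2+\lambda\|f\|_{TV},\qquad p=(f,k)\in\mathbb R^n\times\Delta .
$$

Here $f*k=\sum_i k_i\tau_i f$, where the $\tau_i$ are the cyclic shifts in a window at least two pixels wide in each direction of the image. We use only that $\|f\|_{TV}$ is a nonnegative semialgebraic function of $f$. This holds for the isotropic and anisotropic versions, for the $\ell_2$ version in [1], and for their square root smoothings.

We write $g=(g_f,g_k)=\nabla\mathcal L$. Unmarked norms are Euclidean or operator norms, and $\|v\|_P^2=v^\top Pv$.

**Smoothness.** Since $\partial^2\mathcal L/\partial k_i^2=2\|f\|^2$, a Hessian bound cannot hold globally. It must refer to a region containing the iterates. Fix $X=\Omega\times\Delta$ with $\Omega$ closed and convex, and assume that $\mathcal L$ is $C^2$ near $X$ with $\|\nabla^2\mathcal L\|\le L$ on $X$. The identity above then makes $X$ compact.

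**Strict saddles.** A point $p$ is *stationary* if $g_f=0$ and $g_{k_j}\le g_{k_i}$ for all $i,j$ with $k_j>0$. It is a *strict saddle* if, in addition, $v^\top\nabla^2\mathcal L(p)v<0$ for some $v$ in

$$
\mathcal T_p=\Big\{(u,w):\ \sum_i w_i=0,\ \ w_i=0\text{ whenever }k_i=0\Big\}.
$$

This is the notion used in [2] for interior points and in [3] for boundary points.

## 3 The PRIDA Algorithm

With a common kernel step $\eta_{k_i}^t=\eta_k^t$, PRIDA is the iteration

$$
f^{t+1}=f^t-\eta_f^tg_f^t,\qquad
k_i^{t+1}=\frac{k_i^t\exp(-\eta_k^tg_{k_i}^t)}{\sum_j k_j^t\exp(-\eta_k^tg_{k_j}^t)} .
$$

A *run* is such a sequence that has $k^0>0$ and stays in $X$. "Almost surely" refers to a starting point drawn from a density on $\mathbb R^n\times\Delta$.

**Dual coordinates.** For $z=(f,\theta)\in\mathbb R^{n+s}$, let $\pi(z)=(f,k)$ with $k_i=e^{\theta_i}/\sum_j e^{\theta_j}$. Put $D_t=\operatorname{diag}(\eta_f^tI_n,\eta_k^tI_s)$. For any $z^0$ with $\pi(z^0)=p^0$, the iterates are $p^t=\pi(z^t)$, where

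$$
z^{t+1}=G_t(z^t),\qquad G_t(z)=z-D_t\nabla\mathcal L(\pi(z)). \tag{2}
$$

The map $z\mapsto(\pi(z),\sum_i\theta_i)$ is a diffeomorphism onto $\mathbb R^n\times\operatorname{relint}\Delta\times\mathbb R$. Hence a set of starting points is null exactly when its preimage under $\pi$ is null.

**The Jacobian.** The Jacobian of $\pi$ depends only on $p=\pi(z)$. It equals $S(p)=\operatorname{diag}\big(I_n,\operatorname{diag}(k)-kk^\top\big)$, which is continuous up to the boundary of the simplex. Its quadratic form is

$$
\|(u,w)\|_{S(p)}^2=\|u\|^2+\sum_ik_i\big(w_i-\langle k,w\rangle\big)^2=\|u\|^2+\sum_{i<j}k_ik_j(w_i-w_j)^2. \tag{3}
$$

Thus $0\preceq S(p)\preceq I$, and the range of $S(p)$ is $\mathcal T_p$. Since $S(p)$ is block diagonal, it commutes with $D_t$.

## 4 Convergence and Saddle Avoidance

We need only the standard descent inequality for an inexact gradient.

**Lemma 1.** *Let $P$ be symmetric with $0\preceq P\preceq I/L$, and let $\|\nabla^2F\|\le L$ on the segment from $x$ to $x-Pw$. Then*

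$$
F(x)-F(x-Pw)\ge\tfrac12\|\nabla F(x)\|_P^2-\tfrac12\|w-\nabla F(x)\|_P^2 .
$$

*Proof.* By Taylor's formula and $LP^2\preceq P$, the left side is at least $\langle\nabla F(x),Pw\rangle-\frac12\|w\|_P^2$. This equals the right side. ∎

**Theorem 2.** *Let $\|\nabla^2\mathcal L\|\le L$ on $X$. Fix step sizes such that, for some $m\in(0,1]$ and some numbers $\eta_t>0$,*

$$
m\eta_t\le\eta_f^t,\ \eta_k^t\le\eta_t\le1/L,\qquad\sum_t\eta_t=\infty .
$$

*Then every run converges to a stationary point. The starting points of the runs that converge to a strict saddle form a null set.*

In particular, if every stationary point is a local minimizer or a strict saddle, almost every run converges to a local minimizer.

*Proof.* Steps 1 and 2 give descent and stationarity, and Steps 3 and 4 give saddle avoidance. Step 5 shows that the limit exists.

**Step 1: Descent.** Let $\bar S_t$ be the average of $S\circ\pi$ over the segment $[z^t,z^{t+1}]$. By (2), $p^{t+1}=p^t-P_tg^t$, where $P_t=\bar S_tD_t$ is symmetric and $0\preceq P_t\preceq\eta_tI$. Lemma 1 with $w=g^t$ gives

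$$
\mathcal L(p^t)-\mathcal L(p^{t+1})\ge\tfrac12\|g^t\|_{P_t}^2\ge\frac{\|p^{t+1}-p^t\|^2}{2\eta_t}. \tag{4}
$$

**Step 2: Any limit is stationary.** Suppose $p^t\to p^*$, so that $g^t\to g^*$. We have

$$
f^0-f^T=\sum_{t<T}\eta_f^tg_f^t,\qquad
\log\frac{k_i^T}{k_j^T}-\log\frac{k_i^0}{k_j^0}=\sum_{t<T}\eta_k^t\big(g_{k_j}^t-g_{k_i}^t\big).
$$

The first sum is bounded, and the second is bounded above if $k_j^*>0$. Both step sequences have infinite sum. Hence $g_f^*=0$, and $g_{k_j}^*\le g_{k_i}^*$ whenever $k_j^*>0$.

**Step 3: The orbits trapped near a strict saddle form a null set.** Fix a strict saddle $p^*\in X$. Put $H=\nabla^2\mathcal L(p^*)$, $S=S(p^*)$ and $A=S^{1/2}HS^{1/2}$. Then $\|A\|\le L$, and $A$ has a negative eigenvalue because $S^{1/2}$ has range $\mathcal T_{p^*}$. Let $-\mu$ be the negative eigenvalue closest to zero, so that $A^2\succeq-\mu A$. Define

$$
\beta=m/10,\qquad\varepsilon=\mu\beta^2,\qquad V(y)=-y^\top Ay-\varepsilon\|y\|^2 .
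$$

For $R=S^{1/2}+\kappa I$, both $R$ and $SR^{-1}$ tend to $S^{1/2}$ as $\kappa\downarrow0$. Fix $\kappa>0$ with $\|RHSR^{-1}-A\|<\varepsilon$, and an index $j$ with $k_j^*>0$. By continuity, for small $r>0$,

$$
\|R\,\nabla^2\mathcal L(p)S(p)R^{-1}-A\|\le\varepsilon \tag{5}
$$

on the following neighborhood of $p^*$ in $\mathbb R^n\times\Delta$:

$$
U=\big\{p:\ \|f-f^*\|<r,\ \ k_j>0,\ \ |k_i/k_j-k_i^*/k_j^*|<r\text{ for all }i\big\}.
$$

The open set $W=\pi^{-1}(U)$ is convex, since it confines $f$ to a ball and each $\theta_i-\theta_j$ to an interval. Take $r$ small enough that this interval is bounded whenever $k_i^*>0$. By (3), $S^{1/2}z$ is then bounded on $W$.

Let $Z_T$ be the set of points $z^T$ whose orbit under (2) lies in $W$ for all $t\ge T$. Take two such orbits and put $y^t=R(z^t-\tilde z^t)$. Since $R$ commutes with $D_t$, averaging (5) over the segment $[\tilde z^t,z^t]$ gives

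$$
y^{t+1}=y^t-D_tA_ty^t,\qquad\|A_t-A\|\le\varepsilon .
$$

Suppose $V(y^t)>0$, and write $y=y^t$ and $a=\|Ay\|$. From $A^2\succeq-\mu A$ we get $a^2\ge\mu V(y)+\mu\varepsilon\|y\|^2$. Therefore

$$
a^2\ge\mu V(y),\qquad\|A_ty-Ay\|\le\varepsilon\|y\|\le\beta a .
$$

Apply Lemma 1 with $F(y)=\frac12y^\top Ay$, $P=D_t$ and $w=A_ty$. It shows that $-y^\top Ay$ increases by at least $(m-\beta^2)\eta_ta^2$ in this step.

Also $\|y^{t+1}-y\|\le2\eta_ta\le2\|y\|$. So $\varepsilon\|y\|^2$ increases by at most $4\varepsilon\|y\|\,\|y^{t+1}-y\|\le8\beta\eta_ta^2$. Since $m-\beta^2-8\beta\ge\beta$, we obtain

$$
V(y^{t+1})\ge V(y^t)+\beta\eta_ta^2\ge(1+\beta\mu\eta_t)\,V(y^t).
$$

Thus $V(y^T)>0$ would force $V(y^t)\to\infty$. But $V(y^t)\le L\|S^{1/2}y^t\|^2=L\|RS^{1/2}(z^t-\tilde z^t)\|^2$, which is bounded. Hence $V(y^T)\le0$.

Let $v$ be an eigenvector of $A$ for $-\mu$. As $\varepsilon<\mu$, the form $V$ is positive on every nonzero multiple of $v$. So each line parallel to $R^{-1}v$ meets $Z_T$ at most once. The set $Z_T$ is a countable intersection of open sets, and Fubini's theorem shows that it is null.

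**Step 4: Back to the starting point.** Countably many of the sets $U$ cover all strict saddles. A run converging to a strict saddle therefore has $z^T\in Z_T$ for one of these sets and some $T$. It remains to show that the preimage of a null set under $G_t$, within $\pi^{-1}(X)$, is null. By the inverse function theorem, it suffices that the Jacobian of $G_t$ be invertible almost everywhere there.

Suppose the Jacobian is singular at $z$, and let $p=\pi(z)\in X$. Then $\delta=D_t\nabla^2\mathcal L(p)S(p)\delta$ for some $\delta\ne0$, so $\|\delta\|\le\|S(p)\delta\|$. The kernel block of $S(p)$ has norm at most $\max_ik_i<1$. Hence $\delta=(u,0)$ and $\nabla^2\mathcal L(p)\delta=\delta/\eta_f^t$. This is impossible if $\eta_f^t<1/L$.

If $\eta_f^t=1/L$, we use the form of $\mathcal L$. The second derivative along $\delta$ equals $L\|u\|^2$ at $(f,k)$ and is at most $L\|u\|^2$ at $(f,e_1)$, where $e_1$ is a vertex of $\Delta$. Subtracting gives $\|u*k\|\ge\|u\|$. Now $u*k$ is an average, with positive weights, of the vectors $\tau_iu$, each of norm $\|u\|$. These vectors must therefore coincide, so $u$ is constant, say $u=\mathbf 1$. The kernel rows of $\nabla^2\mathcal L(p)\delta=L\delta$ now read

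$$
0=2\langle\mathbf 1,f*k-b\rangle+2\langle\tau_if,\mathbf 1\rangle=2\langle\mathbf 1,2f-b\rangle .
$$

So $z$ lies in a fixed hyperplane. This completes the proof of saddle avoidance.

**Step 5: The limit exists.** We use the Łojasiewicz inequality in the following form [16, Theorem 3.1]. If $F$ is $C^1$ and semialgebraic near $\bar x$, then there are $c>0$ and $\gamma\in(0,1)$ such that $\|\nabla F(x)\|\ge c|F(x)-F(\bar x)|^\gamma$ near $\bar x$.

Let $\bar p$ be an accumulation point of the run. By (4), $E_t=\mathcal L(p^t)-\mathcal L(\bar p)$ decreases to zero. Put $F(f,w)=\mathcal L\big(f,(w_i^2/\|w\|^2)_i\big)$. At $w=\sqrt k$ we have $\partial F/\partial w_i=2w_i(g_{k_i}-\langle k,g_k\rangle)$, so $\|\nabla F\|\le2\|g\|_{S(p)}$ by (3). Hence $\|g^t\|_{S(p^t)}\ge\frac c2E_t^\gamma$ whenever $p^t$ lies in a suitable ball $B$ centered at $\bar p$.

Let $M=\max_X\|g_k\|_\infty$. Along $[z^t,z^{t+1}]$, each $k_i$ is at least $e^{-2M/L}k_i^t$. So (3) gives $P_t\succeq me^{-4M/L}\eta_tS(p^t)$. Taking the geometric mean of the two lower bounds in (4), we find $c'>0$ such that

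$$
E_t-E_{t+1}\ge c'E_t^\gamma\|p^{t+1}-p^t\|\qquad\text{whenever }p^t\in B .
$$

By concavity of $E\mapsto E^{1-\gamma}$, there is a constant $C$ with

$$
\|p^{t+1}-p^t\|\le C\big(E_t^{1-\gamma}-E_{t+1}^{1-\gamma}\big)\qquad\text{whenever }p^t\in B .
$$

If $E_t=0$, both sides vanish by (4). Choose $T$ so that $\|p^T-\bar p\|+CE_T^{1-\gamma}$ is less than the radius of $B$. By induction and telescoping, the run stays in $B$ from time $T$ on and has finite length. It therefore converges. ∎

### 4.1 Scope of the Theorem

**Remark 3 (other objectives).** If $\eta_f^t<1/L$, Steps 1–4 apply to any $C^2$ objective with the Hessian bound, even when $\Omega=\mathbb R^n$. Step 5 needs only that $X$ is compact and the objective is semialgebraic. This covers other boundary conventions for the convolution.

**Remark 4 (the cap in (1)).** The proof does not use the first term of (1). To enforce it anyway, start with a common step $1/L$, halve it whenever (1) fails, and never increase it. Since $g_k$ is bounded on $X$, each run halves finitely often. Only countably many schedules arise, and Theorem 2 applies to each. A similar stabilization idea is used in [17].

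**Remark 5 (the rate).** An $O(1/T)$ bound of the kind derived in [1] also follows. With all steps equal to $1/L$, Jensen's inequality gives $L\log(k_i^{t+1}/k_i^t)\ge\langle g_k^t,k^{t+1}\rangle-g_{k_i}^t$. Average this with weights $k^*\in\Delta$ and sum over $t$. Since $\langle g_k^t,k^t-k^{t+1}\rangle\le\|g^t\|_{P_t}^2$, inequality (4) yields

$$
\min_{t<T}\,\langle g_k^t,k^t-k^*\rangle\le\frac{L\cdot KL(k^*\|k^0)+2\mathcal L(p^0)}{T}.
$$

**Remark 6 (no-blur solutions).** The discussion in [1] associates strict saddles with kernels that have one nonzero entry. Saddle avoidance cannot exclude these. Total variation is convex and shift invariant, so $\|f*k\|_{TV}\le\|f\|_{TV}$. A stationary no-blur point is therefore a global minimizer; compare [18].

## 5 Conclusion

In dual coordinates, the inequality that makes the PRIDA objective decrease also drives apart two orbits that differ in an unstable direction. Each line in that direction then contains at most one trapped point, which is all that almost sure avoidance requires. We leave open whether the bounded ratio between the image and kernel steps can be dropped.

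## Appendix: Details of the Counterexamples

All examples use one-dimensional periodic images and the classical total variation $\sum_i|f_{i+1}-f_i|$. In each, the steps can be made small enough to satisfy (1), because $g_k$ is bounded on $X$.

**Example 1: summable steps.** We have $\|p^{t+1}-p^t\|\le\eta_t\max_X\|g\|$. If $\sum_t\eta_t$ is small, runs that start near a nonstationary interior point never leave a small neighborhood of it.

**Example 2: steps tailored to the iterate.** Take $n=s=2$, $\lambda=0$, $b=(1,0)$ and $\Omega=[0,1]^2$. Put $u=f_1+f_2$, $v=f_1-f_2$, $w=\log(k_1/k_2)$ and $x=k_1-k_2=\tanh(w/2)$. Then

$$
\mathcal L=\tfrac12(u-1)^2+\tfrac12(vx-1)^2,
$$

and $(u,v,x)=(1,0,0)$ is a strict saddle. One step gives

$$
u^+-1=(1-2\eta_f)(u-1),\qquad v^+=v+2\eta_fx(1-vx),\qquad w^+=w+2\eta_kv(1-vx).
$$

On the open set where $|u-1|<\frac12$, $0<v<\frac12$ and $v<-w<2v$, choose

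$$
\eta_f=\frac{cv}{2|x|(1-vx)},\qquad\eta_k=\frac{c|w|}{2v(1-vx)}
$$

with $c>0$ small. Both steps lie in $[c/3,2c]$, and $(v^+,w^+)=(1-c)(v,w)$. The open set is invariant, and every run in it converges to the strict saddle.

**Example 3: a degenerate saddle.** Take $n=5$, $s=2$, $\lambda=1$ and $b=(42,12,2,26,51)$. Write $f*k=Kf$, where $(Kf)_i=k_1f_i+k_2f_{i+1}$, and put $x=k_1-k_2$. Let $\Omega$ be a small ball around $f^*=(53,27,1,3,49)$. On it, $\|f\|_{TV}=2(f_1-f_3)$.

Define $q(x)$ by $K^\top q=(1,0,-1,0,0)$. Comparing coefficients gives $q=\sum_jx^jq_j$ with

$$
\begin{aligned}
q_0&=(2,-2,0,0,0),&q_1&=(2,2,-4,4,-4),\\
q_2&=(-14,14,-8,0,8),&q_3&=(-14,-14,36,-44,36).
\end{aligned}
$$

Set $\phi=f-K^{-1}(b-q)$. Completing the square yields

$$
\mathcal L=\|K\phi\|^2+\Psi(x),\qquad\Psi(x)=2\langle q,b\rangle-\|q\|^2=112+16x^3+O(x^4).
$$

The point $\phi=0$, $x=0$ is $p^*=(f^*,(\frac12,\frac12))$. It is stationary but is not a local minimizer.

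Fix a small constant step $\eta_f$, and a small $x_0>0$ with $\Psi'>0$ on $(0,2x_0]$. Consider the nonempty open set

$$
\mathcal O=\{0<x<x_0,\ \ \|\phi\|<x^2,\ \ \mathcal L<\Psi(x_0)\}.
$$

On $\mathcal O$ we have $g_f=2K^\top K\phi$ with $K$ invertible, and $g_{k_1}-g_{k_2}=O(x^2)$. So there are $c,C>0$, independent of the small step $\eta_k$, such that

$$
|x^+-x|\le C\eta_kx^2,\qquad\|\phi^+\|\le(1-c+C\eta_k)x^2 .
$$

For a small constant $\eta_k$, these give $0<x^+<2x_0$ and $\|\phi^+\|<(x^+)^2$, so the next iterate lies in $X$. By (4), $\Psi(x^+)\le\mathcal L(p^+)<\Psi(x_0)$, and hence $\mathcal O$ is invariant. By Theorem 2, every run in $\mathcal O$ converges to the only stationary point in its closure, which is $p^*$.

Multiplying $f$, $b$ and $\lambda$ by $\sqrt{\eta_k/\eta_f}$ turns this into an example with equal steps and pixel values in $[0,1]$.

**Example 4: unequal kernel steps.** In Example 3, before rescaling, replace $b$ by $b+\delta q_2$ with $\delta>0$ small. Since $\langle q_1,q_2\rangle=0$, we now have $\Psi'(0)=0<\Psi''(0)$. So $\phi=0$, $x=0$ is a nondegenerate local minimizer $p$.

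For a small common step $\eta$, the update has Jacobian $I-\eta S(p)\nabla^2\mathcal L(p)$ on $\mathcal T_p$, with eigenvalues in $(0,1)$. In a suitable norm, the update therefore contracts a small ball around $p$ into its interior. This remains true when $\eta_{k_1}$ is changed slightly.

All runs in the ball then converge to a fixed point, at which $\eta_{k_1}g_{k_1}=\eta_{k_2}g_{k_2}$. There $g_{k_1}$ is close to $-2\langle q_0,f^*\rangle=-104$, so $g_{k_1}\ne g_{k_2}$. Both kernel entries are positive, so the limit is not stationary.
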